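# The Price of a Fixed Questionnaire in Interactive Multi-Objective Off-Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive multi-objective off-policy optimization learns a designer's linear utility from logistic accept/reject answers about policies. The algorithm IMO³ of Wang et al. [2022] selects its questions without using any answers. We determine how well any such algorithm can do when it may show stochastic tabular policies and the designer judges them against the production policy. Let $K\ge4$ be the number of actions, $T$ the number of questions, $\rho\ge1$ the asymmetry of the feasible values around the production policy, and $S\ge\rho$ the range of the utility. For every fixed number $d\ge4$ of objectives, the minimax simple regret is, up to factors of $\log T$,

$$\sqrt{\frac{\min\{K^2\rho^2,\,S\rho\}}{T}}+\frac ST\min\Big\{1,\frac{K^2}{T}\Big\}.$$

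For $K\ge8$, polynomially large $S$, and $T\ge d^3K^2S$, we also determine the dependence on $d$. The minimax regret is then $\tilde\Theta(\rho Kd^{3/2}/\sqrt T)$. In contrast, adaptive questions attain $\tilde O(\rho d/\sqrt T)$ once $T\gtrsim d^3\log^2(ST)$.

## 1 Introduction

A system designer who cannot write down her trade-off among several objectives can often still say whether a proposed policy is acceptable. Wang et al. [2022] build an algorithm, IMO³, on this observation. It estimates the values of policies from logged data, shows the designer $T$ policies drawn from a G-optimal design, fits a logistic model to her answers, and optimizes the fitted utility.

Their work leaves two issues open. The first is the scale of the utility. Their regret bound takes utilities in $[0,1]$, which confines all acceptance probabilities to $[0.5,0.74]$. It also depends on the smallest slope $c_{\min}$ of the logistic function over the candidate policies. For a decisive designer, whose utility has a large range $S$, this slope is exponentially small in $S$.

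The second issue is adaptivity. IMO³ uses a *fixed questionnaire*: no question depends on an earlier answer. Its authors report that adaptive variants brought no improvement in their experiments. Fixed questionnaires are convenient because they can be prepared once and answered offline, so it is useful to know what they cost.

We address both issues for tabular policies and a designer who judges each policy against the production policy. We prove lower bounds for all fixed questionnaires, and match them by changing the design used in IMO³. The table assumes a fixed $d\ge4$, $K\ge4$ and $S\ge\rho$, and its last two rows omit factors of $\log T$. The asymmetry $\rho$ can be taken to be $M-1$ when all propensities of the production policy are at least $1/M$.

| Questions | Minimax simple regret |
|---|---|
| Deterministic policies only | at least $S/12$ while $T\le e^{S/6}/2$ |
| Any fixed questionnaire | $\sqrt{\min\{K^2\rho^2,S\rho\}/T}+(S/T)\min\{1,K^2/T\}$ |
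| Adaptive | $\rho/\sqrt T$, once $T\gtrsim\log^2(ST)$ |

Thus a fixed questionnaire can remove $S$ from the leading term entirely, but it must pay a factor $K$ to do so. When $K\ge8$ and $S$ and $T$ are large, the price relative to the adaptive bound is $K\sqrt d$, up to logarithms. With two objectives the factor $K$ disappears.

## 2 Problem Formulation

We write $[n]=\{1,\dots,n\}$ and $h(u)=1/(1+e^{-u})$. The letters $c,C$ denote positive absolute constants that may change from line to line.

An *instance* consists of a finite context set with a distribution $P$ of full support, $K\ge2$ actions, a table $r(x,a)\in\mathbb R^d$, and a production policy $\pi_0$. A policy $\pi$ assigns a distribution over actions to each context, and its value is

$$V(\pi)=\sum_xP(x)\sum_a\pi(a\mid x)\,r(x,a).$$

The direct, doubly robust and unclipped inverse propensity estimators all have this form. Define the polytopes

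$$Q=\{V(\pi)-V(\pi_0):\pi\text{ is a policy}\},\qquad D=Q-Q.$$

A *question* is a point $q\in Q$. The designer accepts it with probability $h(\theta_*^\top q)$, independently of earlier rounds, where $\theta_*\in\mathbb R^d$ is unknown. After $T$ questions the algorithm outputs a policy $\tilde\pi$, whose simple regret is

$$R=\max_\pi\theta_*^\top V(\pi)-\theta_*^\top V(\tilde\pi).$$

This is the elicitation term in the analysis of Wang et al. If $V$ estimates true values $V^\circ$, the true regret is at most $R+2\sup_\pi|\theta_*^\top(V(\pi)-V^\circ(\pi))|$. We do not study this second term, and our lower bounds hold even when it is zero.

The instance has *asymmetry* at most $\rho$ if $-Q\subseteq\rho Q$. If $\pi_0(a\mid x)\ge1/M$ for all $x,a$, then $(M\pi_0-\pi)/(M-1)$ is a policy for every $\pi$, so $\rho=M-1$ is valid. The designer has *range* at most $S$ if $\max_{w\in D}\theta_*^\top w\le S$. **Throughout, $S\ge\rho\ge1$ and $T\ge2$.**

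An algorithm is a *fixed questionnaire* if its questions, which may be random, are chosen before any answer is seen. We study

$$\mathcal R^{\rm fix}=\sup_{\text{instances}}\ \inf_{\text{fixed questionnaires}}\ \sup_{\theta_*}\ \mathbb E[R].$$

The instances have $d$ objectives, $K$ actions and asymmetry at most $\rho$, and $\theta_*$ has range at most $S$. The algorithm knows everything except $\theta_*$. We define $\mathcal R^{\rm ad}$ in the same way for adaptive algorithms. Both are nondecreasing in $d$ and $K$, since we can add zero objectives and duplicate actions.

Wang et al. use the logit $\theta_*^\top V(\pi)$ and describe the baseline as implicit. The two models agree when $V(\pi_0)=0$, which holds in all our hard instances. To obtain rewards in $[0,1]$ as well, rescale and shift the table, and add one constant objective whose weight cancels the shift. Hence our lower bounds also hold in their formulation, with one more objective.

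## 3 General Questionnaire Design

We first explain why the questions of IMO³ must be changed.

**Proposition 1.** *There is an instance with $d=K=2$ and $\rho=1$ on which every algorithm that shows only deterministic policies, adaptively or not, has $\mathbb E[R]\ge\frac S6(1-Te^{-S/6})$ for some designer of range $S$. This includes IMO³ with any pre-selection budget.*

*Proof.* Take two equally likely contexts, $r(x,\pm)=\pm2e_x$, and uniform $\pi_0$, so that $Q=[-1,1]^2$. Let $\theta_\pm=(S/3,\pm S/6)$. At each vertex $q$, both logits have the sign of $q_1$ and magnitude at least $S/6$.

Fix the randomness of the algorithm. Under either parameter, all answers follow the sign of $q_1$ with probability at least $1-Te^{-S/6}$. On this event the output is the same under both parameters, and its two regrets sum to at least $S/3$. Finally, a random scalarization almost surely has a unique optimal policy here, and that policy is deterministic. ∎

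A decisive designer is informative only about questions on which she is nearly indifferent. Stochastic policies supply such questions, but a fixed questionnaire does not know where they are. It can guess in two ways.

* It can spread its questions over a convex subset of $Q$. At least about a $\rho/S$ fraction are then close to indifference.
* It can ask about the difference between two actions in one context. Whenever the choice between these actions is hard, this question is close to indifference. The relevant pair is one of about $K^2$.

We show that for $d\ge4$ the better of these two guesses is essentially optimal in the worst case. The resulting rate is

$$\Phi=\sqrt{\frac{\min\{K^2\rho^2,S\rho\}}T}+\frac ST\min\Big\{1,\frac{K^2}T\Big\}.$$

## 4 Lower Bounds for Fixed Questionnaires

### 4.1 Hard Instance

The instance has four objectives, $4k$ actions, and $n$ equally likely contexts $x\in[n]$. Let $g_i=(i-\frac12)/k$ for $i\in[k]$. In context $x$ there are $2k$ *positive* actions,

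$$A_i=\Big(4+\frac xn-g_i^2,\ 2g_i,\ 0,\ 0\Big),\qquad B_i=\big(4-g_i^2,\ 0,\ 2g_i,\ 1\big),$$

and a *negative* action $-v/\rho$ for each positive action $v$.

The production policy gives probability $1/(2k(1+\rho))$ to each positive action, and $\rho$ times as much to each negative action. Hence $V(\pi_0)=0$. Multiplying any action by $-1/\rho$ gives a convex combination of actions, so the asymmetry is at most $\rho$.

Define

$$f(s)=\max_{i\in[k]}\,(2g_is-g_i^2),\qquad s\in[0,1].$$

This function is convex, has slope $2g_i$ on the *cell* $[\frac{i-1}k,\frac ik]$, and satisfies $f(1)-f(0)=1$. Draw $s,s'\in[0,1]$ and $x_*\in[n]$ uniformly and independently. For $\sigma>0$ and $\delta\in(0,1]$, set

$$z=f(s)-f(s')+\frac{x_*}n,\qquad \theta_\pm=\sigma\,(1,\ s,\ s',\ z\pm\delta).\tag{1}$$

In context $x_*$, the best $A$-action has utility $\sigma(4+x_*/n+f(s))$, and the best $B$-action has the same utility $\pm\,\sigma\delta$. So a near-tie is hidden at one of $nk^2$ locations. The main step of the proof shows that no question, however it mixes actions and contexts, is informative at many of them.

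### 4.2 Regret Analysis

**Theorem 1.** *If $d\ge4$ and $K\ge4$, then*

$$\mathcal R^{\rm fix}\ge\frac{c\,\Phi}{\log\min\{K,T\}}.$$

The first term of $\Phi$ is the cost of noise and needs only one context. The second is the cost of locating the near-tie and uses about $\lceil T/K^2\rceil$ contexts.

A product of these instances gives the dependence on $d$. Its blocks receive independent random scales, so that a question cannot cancel the utility of one block against another.

**Theorem 2.** *If $d\ge4$, $K\ge8$, $S\ge(dK^2\rho)^3$ and $T\ge d^3K^2\rho^2$, then*

$$\mathcal R^{\rm fix}\ge\frac{c\,\rho Kd^{3/2}}{\sqrt T}.$$

Both theorems are proved in Appendix A.

## 5 Matching Upper Bounds

### 5.1 A Near-Optimal Fixed Questionnaire

Assume $D\ne\{0\}$, since otherwise there is no regret. Because $D\subseteq Q+\rho Q=(1+\rho)Q$, every point of

$$D_0=D/(1+\rho)$$

is a question. Let $\|\cdot\|_D$ be the norm on the span of $D$ whose unit ball is $D$, and let

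$$\ell(x)=\max_{a,b}\|r(x,a)-r(x,b)\|_D.$$

**Algorithm 1**

1. Draw $T$ questions independently, each by one of the following rules, chosen with equal probability.
   * Draw $q$ uniformly from $D_0$.
   * Draw $x$ with probability proportional to $P(x)\ell(x)$, draw $(a,b)\in[K]^2$ uniformly, and set $q=\dfrac{r(x,a)-r(x,b)}{(1+\rho)\ell(x)}$.
2. Collect the answers. Let $\hat\theta\in\mathbb R^d$ have likelihood at least half the supremum.
3. Return any $\tilde\pi\in\arg\max_\pi\hat\theta^\top V(\pi)$.

Steps 2 and 3 are those of IMO³, with a factor of one half because the maximum likelihood need not be attained. The algorithm does not use $S$.

### 5.2 Regret Analysis

**Theorem 3.** *For all $d\ge1$ and $K\ge2$, Algorithm 1 has $\mathbb E[R]\le Cd^4\,\Phi\log^2T$. If $T\ge d^3K^2S$, it also has*

$$\mathbb E[R]\le C\rho Kd^{3/2}\sqrt{\frac{\log T}T}.$$

The proof is in Appendix B. Neither bound involves $c_{\min}$, a gap, or the number of contexts. Up to logarithms, the first bound matches Theorem 1 for fixed $d$, and the second matches Theorem 2 in every parameter.

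### 5.3 Comparison with Adaptive Questions

**Theorem 4.** *If $T\ge Cd^3\log^2(ST)$ for a sufficiently large $C$, then $\mathcal R^{\rm ad}\le C\rho d\sqrt{(\log T)/T}$. For all $T$, if $d\ge2$ and $K\ge4$, then $\mathcal R^{\rm ad}\ge c\rho/\sqrt T$.*

When the conditions of Theorems 2 and 4 both hold,

$$\mathcal R^{\rm fix}/\mathcal R^{\rm ad}\ge cK\sqrt{d/\log T}.$$

This already happens for $S$ and $T$ polynomial in $d,K,\rho$. With two objectives, as in three of the four experiments of Wang et al., adaptivity improves the leading term by at most logarithmic factors.

**Corollary 1.** *If $d=2$ and $K\ge4$, then*

$$c\Big(\frac\rho{\sqrt T}+\frac S{T^2}\Big)\le\mathcal R^{\rm fix}\le C\Big(\frac\rho{\sqrt T}+\frac S{T^2}\Big)\log^2T.$$

Both results are proved in Appendix C.

Theorems 1–4 also hold for Bradley–Terry comparisons between two stochastic policies, with $\rho=1$ and no assumption on $\pi_0$. In that model every point of $D$ is a question, so our algorithms can be run with $\rho=1$. On the hard instances with $\rho=1$ we have $D=2Q$, so allowing comparisons amounts to doubling $\theta_*$.

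## 6 Related Work

Jun et al. [2021] show that pure exploration in logistic bandits can take exponentially many samples on a finite arm set, and Proposition 1 is an elementary example in that spirit. Liu et al. [2026] find the leading minimax simple regret of adaptive logistic bandits. They measure regret in success probability rather than utility, and their lower-order term is polynomial in the inverse slope. Chen et al. [2025] avoid exponential dependence on the reward scale through adaptive comparisons. Mukherjee et al. [2024] study fixed optimal designs for preference feedback. Zhao and Jun [2026] give instance-dependent adaptive designs, with a warm-up proportional to the inverse slope.

The closest rates are those of Hsu and Mazumdar [2024] for estimating the direction of a logistic parameter from Gaussian covariates. In fixed dimension they correspond to $\sqrt{S/T}+S/T$, which is $\Phi$ for $\rho=1$ and $K=\infty$. Their lower bounds concern one design and parameter estimation. Ours hold for every design, including designs tailored to the instance, and for the weaker goal of choosing a good policy. Theorem 3 shows that this rate can be beaten when $K^2\ll\min\{S,T\}$.

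With linear feedback, Zanette et al. [2021] show that non-adaptive data collection is competitive with adaptive collection in contextual bandits. Maiti et al. [2026] construct an action set on which adaptivity gains a polynomial factor. Rajaraman et al. [2023] separate the two for the burn-in of nonlinear ridge bandits. Jamieson and Nowak [2011] show that exact ranking from randomly chosen comparisons needs nearly all pairs, which foreshadows our factor $K^2$. Ge et al. [2024] and Zilberstein et al. [2026] give adaptive methods for recovering a linear utility. To our knowledge, the minimax regret of fixed questionnaires had not been determined.

Several of our tools are classical. The hard instance uses the fact that four-dimensional polytopes can have quadratically many edges [Gale, 1963]. The testing arguments are those of Le Cam and Assouad [Tsybakov, 2009]. Lemma 3 is a standard bracketing argument [Wong and Shen, 1995]. The adaptive algorithm, which serves only as a benchmark, follows disagreement-based and margin-based active learning [Cohn et al., 1994; Balcan et al., 2007].

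## 7 Conclusion

For a designer who judges policies against the production policy, we determined the minimax regret of fixed questionnaires up to logarithms when $K\ge4$, $S\ge\rho$, and either $d=2$ or $d\ge4$ is fixed. Stochastic questions remove the exponential dependence of IMO³ on the utility range. For $d\ge4$, the leading term still exceeds the adaptive one by a factor $\min\{K,\sqrt{S/\rho}\}$, up to logarithms.

We have not settled the case $d=3$, the logarithmic factors, or the dependence on $d$ outside the regime where Theorems 2 and 3 match. Our upper bounds do not cover an unknown acceptance baseline.

## A Analysis of the Lower Bounds

Lemma 1 shows that the random parameter in (1) is rarely close to any given hyperplane. Lemma 2 turns this into a bound on the information in one answer. Throughout, $L=1+\ln k$. We begin with two elementary facts.

**Hellinger distance.** Let $\psi(u,v)=\sum_y\big(\sqrt{p_u(y)}-\sqrt{p_v(y)}\big)^2$, where $p_u=\mathrm{Ber}(h(u))$. The curve $u\mapsto(\sqrt{h(u)},\sqrt{1-h(u)})$ has speed $\frac12\sqrt{h'(u)}\le\frac12e^{-|u|/2}$. So for $u\le v$ and $J=\int_u^ve^{-|y|/2}dy\le\min\{4,v-u\}$,

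$$\psi(u,v)\le J^2/4\le\min\{1,v-u\}\,J.\tag{2}$$

For two product distributions of answers, the total variation distance satisfies $\mathrm{TV}\le(\sum_t\psi_t)^{1/2}$, where $\psi_t$ is the value of $\psi$ for the $t$-th answer [Tsybakov, 2009, Section 2.4].

**Saturation.** Let $\theta=\sigma(1,s,s',y)$ with $s,s'\in[0,1]$ and $y\in[-2,3]$. This covers (1), because $z\in[-1,2]$. Every positive action has utility in $[\sigma,8\sigma]$, so the range is at most $16\sigma$.

If a question $q$ puts total probability $p$ on positive actions, then $\theta^\top q\ge\sigma(p-8/\rho)$ and $-1/\rho\le q_4\le p$. Therefore

$$|q_4|>16/\rho\quad\Longrightarrow\quad\theta^\top q\ge\sigma|q_4|/2.\tag{3}$$

**Lemma 1.** *For all real $\alpha_0,\alpha,\alpha'$ and all $u\ge0$,*

$$\mathbb P\big(|z-\alpha_0-\alpha s-\alpha's'|\le u\big)\le18Lu+\frac1{nk^2}.$$

*Proof.* Put $F=f(s)-\alpha s$ and $G=f(s')+\alpha's'$. The event is $|F-G+x_*/n-\alpha_0|\le u$.

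On cell $i$, the slope of $F$ is $m_i=2g_i-\alpha$. Choose a cell $i_0$ that minimizes $|m_i|$ and call it *flat*. Then

$$|m_i|\ge\tfrac12|m_i-m_{i_0}|=|i-i_0|/k.$$

Let $p$ be the density of $F$ restricted to the event that $s$ is outside the flat cell. Cell $i\ne i_0$ contributes height $1/|m_i|$ on an interval of length $|m_i|/k$. By convexity, almost every point lies in at most two of these intervals. Hence

$$\|p\|_\infty\le2k,\qquad\|p\|_2^2\le2\sum_{i\ne i_0}\frac1{k|m_i|}\le4L.$$

The same holds for $G$ with its own flat cell. We split the event into three cases.

* Neither $s$ nor $s'$ is in its flat cell. By Cauchy–Schwarz, the restricted density of $F-G$ is at most $4L$. This contributes at most $8Lu$.
* Exactly one is in its flat cell. Conditioning on that variable and on $x_*$ gives at most $2\cdot\frac1k\cdot2k\cdot2u=8u$.
* Both are in their flat cells. An interval of length $2u$ contains at most $2un+1$ multiples of $1/n$. This contributes at most $k^{-2}(2u+1/n)$.

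Adding the three bounds proves the lemma. ∎

**Lemma 2.** *Let $\sigma=S/16$ and $\Lambda=S/\rho$. For every $q\in Q$,*

$$\mathbb E\,\psi(\theta_+^\top q,\theta_-^\top q)\le C\min\Big\{L\delta+\frac1{nk^2},\ \ \delta^2\Big(L\Lambda+\frac{\Lambda^2}{k^2}\Big)\Big\}.$$

*Proof.* If $q_4=0$, the two logits agree. Otherwise $\theta_\pm^\top q=\sigma q_4(W\pm\delta)$, where

$$W=z+(q_1+q_2s+q_3s')/q_4.$$

Lemma 1 applies to every translate of $W$. With $\lambda=\sigma|q_4|$, the integral in (2) equals

$$J=\int_{\mathbb R} e^{-|y|/2}\,\mathbf 1\{|W-y/\lambda|\le\delta\}\,dy=\lambda\int_{-\delta}^{\delta}e^{-\lambda|W+y|/2}\,dy.$$

The first form gives $\mathbb E\psi\le\mathbb EJ\le4\big(18L\delta+1/(nk^2)\big)$, which is the first bound.

For the second bound, note that for every $y$,

$$\mathbb Ee^{-\lambda|W+y|/2}=\int_0^\infty e^{-u}\,\mathbb P\big(|W+y|\le2u/\lambda\big)\,du\le\frac{36L}\lambda+\frac1{k^2}.$$

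Thus $\mathbb E\psi\le2\lambda\delta\,\mathbb EJ\le4\delta^2(36L\lambda+\lambda^2/k^2)$, which suffices when $\lambda\le\Lambda$.

When $\lambda>\Lambda$, we have $|q_4|>16/\rho$, so both logits are at least $\lambda/2$ by (3). Then $J\le2\lambda\delta e^{-\lambda/4}\le3\delta$ and $\psi\le3\delta^2$. This suffices because $L\Lambda\ge1$. ∎

**Proof of Theorem 1.** Take $k=\lfloor K/4\rfloor$ and $\sigma=S/16$. Draw $\theta_*$ from (1) with a uniform sign. Fix the randomness of the algorithm, so that its questions are fixed and do not depend on $(s,s',x_*)$.

Let $b$ be the probability that the output policy plays a $B$-action in context $x_*$. The regret is at least $(1-b)\sigma\delta/n$ under $\theta_+$, and at least $b\sigma\delta/n$ under $\theta_-$. Given $(s,s',x_*)$, the expected regret is therefore at least $\frac{\sigma\delta}{2n}(1-\mathrm{TV})$, where TV compares the answers under the two signs.

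If the bound in Lemma 2 is at most $1/(4T)$, Jensen's inequality gives $\mathbb E\,\mathrm{TV}\le1/2$, and so

$$\mathbb E[R]\ge\frac{\sigma\delta}{4n}.$$

We meet this condition in two ways, each with a sufficiently small constant $c_0$.

* Take $n=1$ and $\delta=c_0\big(T(L\Lambda+\Lambda^2/k^2)\big)^{-1/2}$. This gives $\mathbb E[R]\ge c\sqrt{\min\{S\rho,k^2\rho^2\}/(LT)}$.
* Take $n=\lceil T/(c_0k^2)\rceil$ and $\delta=c_0/(LT)$. This gives $\mathbb E[R]\ge\frac{cS}{LT}\min\{1,k^2/T\}$.

In both cases $\delta\le1$. Since $k\ge K/8$, we obtain $\mathcal R^{\rm fix}\ge c\Phi/\log K$.

If $K>4T$, apply this bound with $4T$ actions instead. The second term of $\Phi$ remains $S/T$. The first term changes only if $S/\rho>16T^2$, in which case it is at most $S/T$. So $\Phi$ decreases by at most a factor of two, and the logarithm becomes $O(\log T)$. ∎

**Proof of Theorem 2.** Let $m=\lfloor d/4\rfloor$ and $k=\lfloor K/4\rfloor\ge2$. Let $Q_0$ be the question set of Section 4.1 with $n=1$. Use $m$ equally likely contexts. Context $j$ carries a copy of that instance in its own block of four coordinates, with rewards multiplied by $m$. Then $Q=Q_0^m$, and the asymmetry is at most $\rho$.

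Put $\sigma=S/(32m)$ and $\varepsilon=c_0\rho k\sqrt{m/T}$, where $c_0\le1$ is a small constant. The assumptions give $\varepsilon\le1/m\le\sigma$. Independently for each $j$, draw $(s_j,s_j',z_j)$ as in (1), a scale $\sigma_j$ uniform on $[\sigma,2\sigma]$, and a uniform sign $\xi_j$. Block $j$ of $\theta_*$ is

$$\sigma_j(1,s_j,s_j',z_j)+\xi_j\varepsilon e_4.$$

The range is at most $16\sum_j\sigma_j\le S$, and the near-tie in context $j$ is worth $\varepsilon$.

Fix a question $q=(q^1,\dots,q^m)$, and define

$$a_j=|q_4^j|\le1,\qquad U_j=(1,s_j,s_j',z_j)^\top q^j,\qquad Z=\sum_j\sigma_jU_j.$$

For every sign vector, the logit is within $m\varepsilon\le1$ of $Z$. By (2), flipping $\xi_j$ gives $\psi\le\varepsilon^2a_j^2e^{1-|Z|}$. We claim that

$$\mathbb E\big[e^{-|Z|}\big]\sum_ja_j^2\le\frac C{\rho^2k^2}.\tag{4}$$

Let $a_0=1/(\rho k\sqrt m)$, $\mathcal J=\{j:a_j\ge a_0\}$ and $\tau=a_0/(18Lk^2)$. The indices outside $\mathcal J$ contribute at most $ma_0^2=1/(\rho k)^2$ to (4). For the others, we split according to the event $\mathcal E=\{\max_j|U_j|\le\tau\}$.

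*On $\mathcal E$.* If some $a_j>16/\rho$, then $U_j>8/\rho>\tau$ by (3), so $\mathcal E$ is empty. Otherwise, Lemma 1 gives $\mathbb P(|U_j|\le\tau)\le2/k^2\le1/2$ for each $j\in\mathcal J$. By independence,

$$\mathbb P(\mathcal E)\sum_{j\in\mathcal J}a_j^2\le\frac{256}{\rho^2}\,|\mathcal J|\Big(\frac2{k^2}\Big)^{|\mathcal J|}\le\frac{512}{\rho^2k^2}.$$

*Outside $\mathcal E$.* Condition on all the $U_i$, pick $j$ with $|U_j|>\tau$, and condition on all scales except $\sigma_j$. Then $Z$ has density at most $1/(\sigma\tau)$, so the contribution to (4) is at most $2m/(\sigma\tau)$. This is at most $1/(\rho k)^2$ when $S\ge1152\,Lm^{5/2}\rho^3k^5$. That condition follows from $S\ge(dK^2\rho)^3$ and $L\le k\le K/4$. This proves (4).

Now fix the randomness of the algorithm. Let $\mathrm{TV}_j$ compare the answers under $\theta_*$ with the answers after flipping $\xi_j$. Regret is additive over contexts, so the two-point argument in each context gives

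$$\mathbb E[R]\ge\frac\varepsilon2\sum_j(1-\mathbb E\,\mathrm{TV}_j).$$

By Cauchy–Schwarz and (4), for small enough $c_0$,

$$\sum_j\mathbb E\,\mathrm{TV}_j\le\sqrt{\frac{CmT\varepsilon^2}{\rho^2k^2}}\le\frac m2.$$

Hence $\mathbb E[R]\ge m\varepsilon/4\ge c\rho Kd^{3/2}/\sqrt T$. ∎

## B Analysis of Algorithm 1

Write $h_\theta(q)=h(\theta^\top q)$, and let $\|\cdot\|_\mu$ be the $L_2(\mu)$ norm. Lemma 3 bounds the prediction error without any bound on $\theta_*$. Lemma 4 shows that a small prediction error allows sign errors only at small utilities.

**Lemma 3.** *Draw $N\ge2$ questions independently from $\mu$. With probability at least $1-\gamma$, every $\theta$ whose likelihood is at least half that of $\theta_*$ satisfies*

$$\|h_\theta-h_{\theta_*}\|_\mu^2\le\eta(N,\gamma):=C\,\frac{d\log N+\log(1/\gamma)}N.$$

*Proof.* We use the fact that $m$ affine functions on $\mathbb R^d$ have at most $(2m+1)^d$ sign patterns.

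Condition on the questions. Group the parameters $\theta$ by the vector $(\lfloor Nh_\theta(q_t)\rfloor)_{t\le N}$. There are at most $(2N^2+1)^d\le N^{4d}$ groups. For one group, let $\bar p_t(y)$ be the supremum of the probability of answer $y$ to $q_t$, so that $\sum_y\bar p_t(y)\le1+1/N$. Let $p_t$ be the true distribution of the answer $Y_t$, and put

$$\Gamma=\sum_{t,y}\Big(\sqrt{\bar p_t(y)}-\sqrt{p_t(y)}\Big)^2.$$

Then

$$\mathbb E\prod_t\sqrt{\frac{\bar p_t(Y_t)}{p_t(Y_t)}}=\prod_t\sum_y\sqrt{\bar p_t(y)p_t(y)}\le e^{(1-\Gamma)/2}.$$

By Markov's inequality, the group contains a parameter with at least half the true likelihood with probability at most $3e^{-\Gamma/2}$. So with probability at least $1-\gamma/2$, all such groups have $\Gamma\le2\ln(6N^{4d}/\gamma)$. Since $|a-b|\le2|\sqrt a-\sqrt b|$ on $[0,1]$, their members satisfy

$$\sum_t\big(h_\theta(q_t)-h_{\theta_*}(q_t)\big)^2\le8\Gamma+1.$$

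To pass from the empirical measure $\mu_N$ to $\mu$, we use the Vapnik–Chervonenkis relative deviation bound [Boucheron et al., 2005, Theorem 5.1]. It implies the following. If a class of sets has at most $\mathcal N$ traces on any $2N$ points, then with probability at least $1-\gamma/2$ all its members $A$ satisfy

$$\mu(A)\le2\mu_N(A)+\frac{4\ln(8\mathcal N/\gamma)}N.$$

Apply this to the sets $\{q:(h_\theta(q)-h_{\theta_*}(q))^2\ge j/N\}$ with $\theta\in\mathbb R^d$ and $j\in[N]$. For fixed $j$, membership of a point is decided by the signs of at most two affine functions of $\theta$. Thus $\mathcal N\le N(8N+1)^d$. Averaging over $j$ gives

$$\|h_\theta-h_{\theta_*}\|_\mu^2\le2\|h_\theta-h_{\theta_*}\|_{\mu_N}^2+\frac{1+4\ln(8\mathcal N/\gamma)}N,$$

which completes the proof. ∎

**Lemma 4.** *Let $E=-E\subset\mathbb R^d$ be compact and convex, and let $\mu$ be uniform on $E$ within its span. Suppose that $|\theta^\top q|\le\Lambda$ on $E$, where $\Lambda\ge1$, and that $\|h_\theta-h_{\theta'}\|_\mu^2\le\eta$. Then every $w\in E$ with $(\theta^\top w)(\theta'^\top w)\le0$ satisfies*

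$$|\theta^\top w|\le Cd\big(\Lambda\eta+\sqrt{\Lambda\eta}\big).$$

*Proof.* By symmetry, assume $\theta^\top w>0\ge\theta'^\top w$. Let $\tau=1/(2d)$, $b=\tau\theta^\top w$ and $\varphi=h_\theta-h_{\theta'}$.

Draw $q$ uniformly from $(1-\tau)E$. Both $q$ and $q+\tau w$ lie in $E$ and have density at most $(1-\tau)^{-d}\le2$ with respect to $\mu$. Since $h_{\theta'}(q+\tau w)\le h_{\theta'}(q)$,

$$0\le h(\theta^\top q+b)-h(\theta^\top q)\le\varphi(q+\tau w)-\varphi(q).$$

So this increment of $h$ has second moment at most $8\eta$.

By the Brunn–Minkowski inequality, $\theta^\top q$ has an even, unimodal density supported in $[-\Lambda,\Lambda]$. It therefore lies in $[-\max\{1,b\},0]$ with probability at least $\max\{1,b\}/(2\Lambda)$. On this event, $[\theta^\top q,\theta^\top q+b]$ meets $[-1,1]$ in length at least $\min\{1,b\}$, so the increment is at least $h'(1)\min\{1,b\}$. Hence $\min\{b,b^2\}\le C\Lambda\eta$, which is the claim. ∎

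**Lemma 5.** $\bar\ell:=\sum_xP(x)\ell(x)\le d$.

*Proof.* By Auerbach's lemma, the span of $D$ has a basis of $\|\cdot\|_D$-unit vectors whose coordinate functionals $\phi_i$ satisfy $\max_D\phi_i=1$. Thus $\|w\|_D\le\sum_i|\phi_i(w)|$. Since

$$D=\sum_xP(x)\,\mathrm{conv}\{r(x,a)-r(x,b):a,b\in[K]\},$$

we have $\sum_xP(x)\max_{a,b}|\phi_i(r(x,a)-r(x,b))|=1$ for each $i$. Summing over $i$ proves the lemma. ∎

**Proof of Theorem 3.** Let $\eta=\eta(T,T^{-2})\le Cd(\log T)/T$ and $\Lambda=S/\rho$. The failure event of Lemma 3 contributes at most $S/T^2$ to $\mathbb E[R]$, which both claimed bounds absorb. We work outside this event.

It suffices to treat every deterministic maximizer $\tilde\pi$, since all other maximizers are mixtures of these. Let $\pi_*$ be a deterministic optimal policy.

Half of the design is uniform on $D_0$. By Lemma 4, every $w\in D_0$ with $\hat\theta^\top w\le0$ has

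$$\theta_*^\top w\le\beta:=Cd\big(\Lambda\eta+\sqrt{\Lambda\eta}\big).$$

Taking $w=(V(\pi_*)-V(\tilde\pi))/(1+\rho)$ gives

$$R\le2\rho\beta\le Cd^2\Big(\frac ST+\sqrt{\frac{S\rho}T}\Big)\log T.\tag{5}$$

For a second bound, let $\nu(x)=P(x)\ell(x)/\bar\ell$. For $x$ with $\ell(x)>0$, define

$$q_x=\frac{r(x,\pi_*(x))-r(x,\tilde\pi(x))}{(1+\rho)\ell(x)}\in D_0,\qquad\Delta_x=\theta_*^\top q_x.$$

Then $R=(1+\rho)\bar\ell\,\mathbb E_\nu\Delta_x$. Also $\hat\theta^\top q_x\le0\le\Delta_x\le\beta$, and so

$$h_{\theta_*}(q_x)-h_{\hat\theta}(q_x)\ge h(\Delta_x)-\tfrac12\ge h'(1)\min\{1,\Delta_x\}.$$

The design draws the triple $(x,\pi_*(x),\tilde\pi(x))$ with probability $\nu(x)/(2K^2)$. Therefore $\mathbb E_\nu\min\{1,\Delta_x\}^2\le CK^2\eta$. Using $\Delta_x\le\min\{1,\Delta_x\}+\beta\min\{1,\Delta_x\}^2$, Cauchy–Schwarz and Lemma 5, we obtain

$$R\le C\rho d\big(K\sqrt\eta+K^2\eta\beta\big).\tag{6}$$

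Suppose that $K^2\le\min\{T,S/\rho\}$, so that $\Phi=K\rho/\sqrt T+K^2S/T^2$. Then (6) gives

$$R\le Cd^4\Big[\frac{K\rho}{\sqrt T}+\frac{K^2}T\Big(\frac ST+\sqrt{\frac{S\rho}T}\Big)\Big]\log^2T.$$

The bracket is at most $2\Phi$, because $\sqrt{S\rho/T}\le S/T+\rho$ and $K^2/T\le K/\sqrt T$.

Suppose instead that $K^2>\min\{T,S/\rho\}$. If $T\le S/\rho$, then $\Phi\ge S/T\ge\sqrt{S\rho/T}$. Otherwise $\Phi\ge\sqrt{S\rho/T}\ge S/T$. In both cases (5) suffices. This proves the first claim.

Finally, let $T\ge d^3K^2S$. Using $(\log T)/T\le CT^{-2/3}$ and $\Lambda\le S$,

$$K\sqrt\eta\,\beta\le C\big(d^{5/2}KS\,T^{-1}+d^2K\sqrt S\,T^{-2/3}\big)\le C.$$

So (6) gives $R\le C\rho dK\sqrt\eta$, which is the second claim. ∎

## C Adaptive Questions and Two Objectives

**Proof of the upper bound in Theorem 4.** Let $I=\lceil\log_2(S/\rho)\rceil$ and $\Lambda_i=2^{I-i}$. We maintain parameter sets $\Theta_i$, starting from $\Theta_0=\{\theta:|\theta^\top w|\le\Lambda_0\text{ on }D_0\}$, and put

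$$D_i=\{w\in D_0:|\theta^\top w|\le\Lambda_i\text{ for all }\theta\in\Theta_i\}.$$

Call $w\in D_0$ *disputed* in $\Theta_i$ if $\theta^\top w\ge0\ge\theta'^\top w$ for some $\theta,\theta'\in\Theta_i$. The invariant is that $\theta_*\in\Theta_i$ and that all disputed points lie in $D_i$. It holds for $i=0$.

In stage $i<I$, ask $N=\lfloor T/(2I)\rfloor$ questions from the uniform distribution $\mu_i$ on $D_i$. Choose $\hat\theta_i\in\Theta_i$ whose likelihood on these answers is at least half the supremum over $\Theta_i$. With $\eta=\eta(N,(ST)^{-2})$, set

$$\Theta_{i+1}=\{\theta\in\Theta_i:\|h_\theta-h_{\hat\theta_i}\|_{\mu_i}^2\le\eta\}.$$

The condition on $T$ ensures that $\eta\le c_0/d^2$ for a small constant $c_0$. By Lemma 3, $\theta_*\in\Theta_{i+1}$ except with probability $(ST)^{-2}$.

Let $w$ be disputed in $\Theta_{i+1}$, so that $w\in D_i$. For each $\theta\in\Theta_{i+1}$, there is $\theta'\in\Theta_{i+1}$ with $(\theta^\top w)(\theta'^\top w)\le0$ and $\|h_\theta-h_{\theta'}\|_{\mu_i}^2\le4\eta$. Lemma 4 gives $|\theta^\top w|\le\Lambda_i/2$. Thus $w\in D_{i+1}$, and the invariant is preserved. Failures in these stages add at most $SI(ST)^{-2}\le1/T$ to the expected regret.

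In the last stage, ask $\lceil T/2\rceil$ questions from a G-optimal design $\mu$ on $D_I$. By the theorem of Kiefer and Wolfowitz [1960], for all $u\in\mathbb R^d$,

$$\max_{w\in D_I}(u^\top w)^2\le d\,\mathbb E_\mu(u^\top q)^2.$$

Choose $\hat\theta\in\Theta_I$ as before and output a maximizer $\tilde\pi$ of $\hat\theta^\top V$. Both $\theta_*$ and $\hat\theta$ have logits in $[-1,1]$ on $D_I$. Lemma 3 with $\gamma=1/T$ therefore gives, with probability at least $1-1/T$,

$$\mathbb E_\mu\big((\theta_*-\hat\theta)^\top q\big)^2\le Cd(\log T)/T.$$

The point $w=(V(\pi_*)-V(\tilde\pi))/(1+\rho)$ is disputed, so it lies in $D_I$. Hence

$$R\le(1+\rho)(\theta_*-\hat\theta)^\top w\le C\rho d\sqrt{(\log T)/T}.$$

If only the last stage fails, we still have $R=(1+\rho)\theta_*^\top w\le2\rho$, which adds at most $2\rho/T$. ∎

**Proof of the lower bounds in Corollary 1 and Theorem 4.** Use the construction of Section 4.1 with $k=1$, deleting the two middle coordinates and the terms $g_i^2$:

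$$A=(4+x/n,\,0),\qquad B=(4,\,1),\qquad\theta_\pm=\sigma(1,\ x_*/n\pm\delta).$$

Implication (3) still holds, with the last coordinate in place of $q_4$. Lemma 1 is replaced by $\mathbb P(|x_*/n-\alpha_0|\le u)\le2u+1/n$. The proofs of Lemma 2 and Theorem 1 then apply with $k=L=1$, and give $\mathcal R^{\rm fix}\ge c(\rho/\sqrt T+S/T^2)$.

For adaptive algorithms, take $n=1$. The Kullback–Leibler divergence between answers with logits $u$ and $v$ is at most $\frac12(u-v)^2$ times the maximum of $h'$ between them. In the notation of Lemma 2, this is at most $\Lambda^2\delta^2$ when $\lambda\le\Lambda$. When $\lambda>\Lambda$, it is at most $2\lambda^2\delta^2e^{-\lambda/2}\le C\delta^2$ by (3).

Take $\delta=c_0/(\Lambda\sqrt T)$. The chain rule and Pinsker's inequality give $\mathrm{TV}\le1/2$ for every adaptive algorithm. Hence $\mathbb E[R]\ge\sigma\delta/4\ge c\rho/\sqrt T$. ∎

**Proof of the upper bound in Corollary 1.** When $d=2$, the set $D_0$ is a centrally symmetric polygon or a segment, so it is a sum of segments $\sum_{x\in[n]}[-b_x,b_x]$. It is therefore the question set of an auxiliary instance with $n$ equally likely contexts, two actions $\pm nb_x$, and a uniform production policy. This instance has asymmetry $1$, and $\theta_*$ has range at most $2S/\rho$ on it.

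Since $D_0\subseteq Q$, we can run Algorithm 1 on the auxiliary instance to obtain $\hat\theta$. Let $v$ maximize and $u$ minimize $\hat\theta^\top q$ over $Q$, and output a policy that realizes $v$. The point $(v-u)/(1+\rho)$ maximizes $\hat\theta^\top q$ over $D_0$. Its auxiliary regret is

$$\frac{\big(\max_Q\theta_*^\top q-\theta_*^\top v\big)+\big(\theta_*^\top u-\min_Q\theta_*^\top q\big)}{1+\rho}\ge\frac R{1+\rho}.$$

By Theorem 3 with $K=2$, the expected auxiliary regret is at most $C\big(T^{-1/2}+(S/\rho)T^{-2}\big)\log^2T$. Multiplying by $1+\rho$ completes the proof. ∎
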